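\documentclass{article}

\usepackage{amssymb, amsmath, amsthm, url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\vv{{\hat \nu}}
\def\sgn{\operatorname{sgn}}

\title{Power against degree: extremal correlations\\ on networks and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzo, Franceschet and Rinaldi derived from network vulnerability a Shapley measure of node power, and found it strongly correlated with degree on real networks. We determine how much of this observation holds for every connected, non-regular simple graph. With $n$ nodes, maximum degree $\Delta$ and vulnerability $k$, the Pearson coefficient of degree and power is at least $\Delta^{-1}\sqrt{2\max\{1,k\}/n}$. For $\Delta \geq 4$ and $k \geq 0$ this is optimal up to a constant factor, provided that $n$ is at least a fixed multiple of $\Delta+k$. On trees, the minimum is asymptotic to $8\cdot 3^{-3/8}5^{-5/8}n^{-1/8}$ when the number of nodes is given, and has order $\Delta^{-(3-\sqrt5)/4}$ when the maximum degree is given. The minimum of the Spearman coefficient, with average ranks for ties, is $-1+\Theta(1/n)$. On trees, however, this coefficient is always positive and its minimum has order $n^{-1/2}$.
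\end{abstract}

\section{Introduction} \label{introduction}

Bozzo, Franceschet and Rinaldi \cite{BFR} call a network vulnerable when some independent set of victims has a smaller set of neighbors, the executioners. Through the Shapley value of an associated game, they assign to each node a power, which is large when the node has many poorly connected neighbors. One goal of their experiments is to learn how far power differs from plain degree. On four real networks the Pearson correlation between the two lies between $0.84$ and $0.97$, whereas on the Internet the Spearman correlation is only $0.48$.

We ask how far these findings can be turned into theorems. Is some correlation unavoidable? Does vulnerability force more of it? Is a tree-like shape, which \cite{BFR} observes in the power grid, enough to keep it high? We answer with lower bounds and matching constructions. The smallest values on connected, non-regular graphs with $n$ nodes are as follows.

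\begin{center}
\begin{tabular}{lcc}
 & \textbf{Pearson} & \textbf{Spearman} \\ \hline
all networks & $\Theta(n^{-3/2})$ & $-1+\Theta(1/n)$ \\
trees & $(1.9378\ldots+o(1))\,n^{-1/8}$ & $\Theta(n^{-1/2})$ \\ \hline
\end{tabular}
\end{center}

The positive sign of the Pearson coefficient is a form of the friendship paradox, and is not new. Our concern is its size. We show that a vulnerability $k\geq1$ raises the minimum by a factor of order $\sqrt{k}$, and by no more as long as $k$ and the maximum degree are small fractions of $n$.

Trees behave differently. Every hub of a tree must be joined to leaves, and the drop in degree along the way produces covariance. The cheapest descent replaces a degree $D$ by about $D^{2-\tau}$ at each step, where $\tau$ is the golden ratio. This determines the order of the minimum correlation for a given maximum degree. It is also an ingredient of the sharp constant in the table.

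Ranks give the strongest contrast. In a general network, power can be a strictly decreasing function of degree on all but three nodes. In a tree the rank correlation is always positive, and it is bounded away from zero unless almost all nodes are leaves.

Section \ref{informal} gives two readings of the problem. Section \ref{formal} contains the statements and proofs, and Section \ref{real} compares the bounds with the data of \cite{BFR}. Earlier work is discussed in Section \ref{related}, and Section \ref{conclusion} concludes.

\section{Application domains} \label{informal}

The first reading concerns \textit{control}. Let each actor divide one unit of dependence equally among its contacts. The power of an actor is what it receives minus the unit that it gives away. An analyst who only counts contacts uses degree as a substitute for power, and our bounds describe the worst case for this practice.

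The second reading concerns \textit{sampling}. Acquaintance immunization \cite{CHA} selects a random neighbor of a random node, in the hope of reaching nodes of high degree. A node of power $\phi$ is selected with probability $(1+\phi)/n$. Hence our coefficients also measure how well the selection probabilities follow the degrees.

\section{Power and degree on networks} \label{formal}

Throughout, a network is a simple, connected, non-regular graph $G=(V,E)$ with $n$ nodes. We write $d_i$ for the degree of $i$, and $\delta$, $\bar d$, $\Delta$ for the minimum, mean and maximum degree. Following \cite{BFR}, the weak vulnerability of $G$ and the power of node $i$ are
$$\vv_G=\max_{T\subseteq V}\,(|T|-|N(T)|), \qquad
\phi_i=-1+\sum_{j\sim i}\frac1{d_j}=\sum_{j\sim i}\Big(\frac1{d_j}-\frac1{d_i}\Big),$$
where $N(T)$ is the set of nodes with a neighbor in $T$. The number $\vv_G$ equals the vulnerability of $G$ when the latter is non-negative, and is $0$ otherwise. We use two results stated in \cite{BFR}.

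\begin{enumerate}
\item Some $T\subseteq V$ satisfies $\sum_{i\in T}\phi_i\geq\vv_G$. Indeed, $\phi$ belongs to the core of a game whose largest coalition value is $\vv_G$ \cite[Propositions 3 and 5]{BFR}.
\item A 2-matching assigns weights $0,1,2$ to the edges, with total at most $2$ at each node. Its largest possible total weight is $n-\vv_G$ \cite[Theorem 3]{BFR}.
\end{enumerate}

The powers add up to zero, so the Pearson coefficient of degree and power is
$$r(G)=\frac{C}{\sqrt{AB}},\qquad A=\sum_i(d_i-\bar d)^2,\quad B=\sum_i\phi_i^2,\quad C=\sum_i d_i\phi_i .$$
Define the \textit{cost} of an edge $ij$ by
$$w_{ij}=\frac{(d_i-d_j)^2}{d_id_j}=\frac{d_i}{d_j}+\frac{d_j}{d_i}-2 .$$
We shall often use that $d_i/d_j\leq w_{ij}+2$, and that $w_{ij}\leq d_i/d_j$ when $d_i\geq d_j$.

\begin{proposition} \label{basic}
For every network,
\begin{enumerate}
\item $C=\sum_{ij\in E}w_{ij}$;
\item $B\leq\sum_{ij\in E}w_{ij}(1/d_i+1/d_j)$, and hence $r(G)^2\geq \delta C/(2A)$;
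\item $C\geq 1/\delta-1/\Delta>0$ and $C\geq\vv_G$.
\end{enumerate}
\end{proposition}
\begin{proof}
The edge $ij$ contributes $(d_i-d_j)(1/d_j-1/d_i)=w_{ij}$ to $C$. By the Cauchy--Schwarz inequality,
$$\phi_i^2\leq d_i\sum_{j\sim i}\Big(\frac1{d_j}-\frac1{d_i}\Big)^2=\sum_{j\sim i}\frac{w_{ij}}{d_j}.$$
Summing over $i$ gives the bound on $B$, and in particular $B\leq 2C/\delta$.

Since degrees are integers, $w_{ij}\geq|1/d_i-1/d_j|$. Adding this along a path from a node of degree $\delta$ to one of degree $\Delta$ gives the first bound of item 3. In a sum $\sum_{i\in T}\phi_i$ the edges inside $T$ cancel, and an edge leaving $T$ contributes at most its cost. So every such sum is at most $C$, and $C\geq\vv_G$.
\end{proof}

\subsection{The correlation forced by vulnerability} \label{general}

\begin{theorem} \label{theo:general}
Every network satisfies
$$r(G)\geq\frac1\Delta\sqrt{\frac{2\max\{1,\vv_G\}}{n}} .$$
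Conversely, there is an absolute constant $c_0$ with the following property. For all integers $\Delta\geq4$, $k\geq0$ and $n\geq c_0(\Delta+k)$, some network with $n$ nodes, maximum degree at most $\Delta$ and $\vv_G=k$ has
$$r(G)\leq\frac{c_0}\Delta\sqrt{\frac{\max\{1,k\}}{n}} .$$
\end{theorem}
\begin{proof}
The degrees lie in $[\delta,\Delta]$, so $A\leq n(\Delta-\delta)^2/4$. Proposition \ref{basic} gives $r^2\geq 2\delta C/(n(\Delta-\delta)^2)$. The lower bound follows by substituting either $\delta C\geq(\Delta-\delta)/\Delta$ or $\delta C\geq\vv_G$.

For the construction, let $D=2^h$ with $\Delta/2<D\leq\Delta$. Let $Q_d$ be the complete graph on $d+1$ nodes with one edge removed, and call the ends of that edge its ports. When each port receives one external edge, all nodes of $Q_d$ have degree $d$.

For $1\leq a<h$ put $N_a=2^{\lfloor\min\{a,h-a\}/2\rfloor}$. A \textit{ladder} is the chain of the graphs $Q_d$ with
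$$d=2^a(1+t/N_a),\qquad 1\leq a<h,\quad 0\leq t<N_a,$$
joined port to port in increasing order of $d$. It has at most $\sum_aN_a2^{a+1}=O(D)$ nodes. Its joining edges, including a final edge to a copy of $Q_D$, have total cost at most $\sum_aN_a\cdot N_a^{-2}=O(1)$.

Form a ring consisting of a ladder, a chain of $\lfloor n/(3(D+1))\rfloor$ copies of $Q_D$, a reversed ladder and a path $P$. Attach two leaves to each of $k$ consecutive nodes of $P$, and choose the length of $P$ so that there are $n$ nodes in all.

If $c_0$ is large, at least $n/4$ nodes have degree $D$ and at least $n/4$ have degree $2$. Thus $A=\Omega(n\Delta^2)$. Edges inside a copy of $Q_d$ cost nothing, so $C=O(1+k)$. Each leaf has power $-3/4$, and the port of $Q_2$ adjacent to $Q_4$ has power $-1/4$. Hence $B=\Omega(1+k)$, and $r$ has the required order.

The leaves show that $\vv_G\geq k$. Delete them and their $k$ neighbors. The remaining graph has a Hamiltonian path that visits the copies of $Q_d$ one after another. Any three consecutive nodes of this path inside a copy of $Q_D$ form a triangle, and $Q_D$ has at least five nodes. So the remaining graph can be partitioned into edges and at most one triangle. Give weight $2$ to these edges, weight $1$ to the sides of the triangle, and weight $2$ to one leaf edge at each of the $k$ deleted nodes of $P$. This is a 2-matching of total weight $n-k$, whence $\vv_G\leq k$.
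\end{proof}

Taking $k=0$ and $\Delta=\lfloor n/c_0\rfloor$ shows that the minimum of $r$ over networks with $n$ nodes has order $n^{-3/2}$.

\subsection{Trees with a given maximum degree} \label{golden}

From now on, trees have at least three nodes. A node is \textit{internal} if its degree is at least $2$, and a \textit{branch node} if its degree is at least $3$. The number $\ell$ of leaves satisfies
\begin{equation} \label{eq:leaves}
\sum_{d_i\geq3}(d_i-2)=\ell-2 .
\end{equation}
In the lower bounds we root the tree at a leaf, so that an internal node $i$ has a parent and $d_i-1$ children. Let $\tau=(1+\sqrt5)/2$, and note that
$$2-\tau=1-\frac1\tau=\frac{3-\sqrt5}2,\qquad \tau(2-\tau)=\tau-1 .$$

\begin{proposition} \label{descent}
Every tree satisfies $\Delta^\tau\leq70\,C$ and $A\leq72\,C\Delta^{2-\tau}$.
\end{proposition}
\begin{proof}
For all positive numbers $p,q$,
\begin{equation} \label{eq:step}
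p^{\tau-1}\leq\frac{2p}q+\frac{q^\tau}3 .
\end{equation}
Indeed, if $q^\tau<3p^{\tau-1}$ then $q<3^{1/\tau}p^{2-\tau}<2p^{2-\tau}$, and the first term suffices.

Let $\Sigma=\sum_{d_i\geq3}d_i^\tau$. Add (\ref{eq:step}), with $p=d_i$ and $q=d_j$, over all pairs in which $i$ is a branch node and $j$ is a child of $i$. By (\ref{eq:leaves}) there are fewer than $2\ell$ pairs. The left sides add up to at least $2\Sigma/3$. Each node occurs at most once as a child, and $d_j^\tau<4$ when $d_j\leq2$. Therefore
$$\tfrac23\Sigma\leq2(C+4\ell)+\tfrac13(\Sigma+8\ell).$$
The edge at a leaf costs at least $1/2$, so $\ell\leq2C$, and $\Sigma\leq6C+32\ell\leq70C$. This gives the first claim, which for $\Delta=2$ follows from $C\geq1$. Finally,
$$A\leq\sum_i(d_i-2)^2\leq\ell+\Delta^{2-\tau}\Sigma\leq72\,C\Delta^{2-\tau}. \qedhere$$
\end{proof}

\begin{theorem} \label{theo:golden}
Every tree of maximum degree $\Delta$ satisfies
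$$r(G)\geq\tfrac1{12}\,\Delta^{-(3-\sqrt5)/4}.$$
For every $\Delta\geq2$, some tree of maximum degree $\Delta$ has $r(G)=O(\Delta^{-(3-\sqrt5)/4})$.
\end{theorem}
\begin{proof}
By Propositions \ref{basic} and \ref{descent}, $r^2\geq C/(2A)\geq\Delta^{\tau-2}/144$.

For the converse we define rooted trees $T_D$, whose root will have degree $D$ once it is given a parent. The tree $T_1$ is a single node. For $D\geq2$, the root of $T_D$ has $D-1$ children, each of which is the root of a copy of $T_K$, where $K=\lceil D^{2-\tau}/4\rceil<D$. Let $f(D)$ be the total cost of the edges of $T_D$, computed with root degree $D$. Then $f(1)=0$ and
$$f(D)\leq D^2/K+Df(K).$$
We claim that $f(D)\leq8D^\tau$. In all cases $D^2/K\leq4D^\tau$, which settles the case $K=1$. If $K\geq2$ then $K\leq D^{2-\tau}/2$, and by induction
$$Df(K)\leq8\cdot2^{-\tau}D^{1+\tau(2-\tau)}\leq4D^\tau .$$

Since $r\leq1$, we may assume that $\Delta$ is large. Put $P=\lceil\Delta^{\tau/2}\rceil\leq\Delta$, and join the root of $T_\Delta$ to a new node that carries $P-1$ leaves. The new node has power at least $P-2$. Thus
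$$C\leq8\Delta^\tau+P^2+\Delta,\qquad A\geq(\Delta-2)^2,\qquad B\geq(P-2)^2,$$
and $r=O(\Delta^{\tau/2-1})$.
\end{proof}

\subsection{Trees with a given number of nodes} \label{size}

A long descent uses many nodes. When it is the number of nodes that is limited, two levels below a single hub are asymptotically optimal.

\begin{theorem} \label{theo:size}
As $n\to\infty$, the minimum of $r(G)$ over trees with $n$ nodes is
$$(\kappa+o(1))\,n^{-1/8},\qquad \kappa=8\cdot3^{-3/8}\,5^{-5/8}=1.9378\ldots$$
\end{theorem}
\begin{proof}
Let $K=\lfloor(5n/3)^{1/4}\rfloor$ and $D=\lfloor(n-1)/K\rfloor$. Take a hub with $D$ neighbors, and attach leaves to these neighbors so that each has degree $K$ or $K+1$ and the tree has $n$ nodes. Then $D/K^3\to3/5$, and
$$A\sim D^2,\qquad B\sim DK^2,\qquad C\sim D^2/K+DK^2\sim\tfrac85DK^2 .$$
Hence $r\sim\frac85K/\sqrt D\sim\frac85(5/3)^{3/8}n^{-1/8}=\kappa n^{-1/8}$.

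For the lower bound, consider any sequence of trees with $n\to\infty$ and $r\leq2n^{-1/8}$. Since $r^2\geq C/(2A)$,
\begin{equation} \label{eq:Alarge}
A\geq Cn^{1/4}/8 .
\end{equation}
Proposition \ref{descent} gives $A/C=O(C^{(2-\tau)/\tau})$, and $(2-\tau)/\tau=\sqrt5-2<1/4$. It follows that
\begin{equation} \label{eq:Clarge}
n=o(C).
\end{equation}

For a node $j$ other than the root, define
$$y_j=d_j\Big(1+\sum_{k\text{ child of }j}\frac1{d_k}\Big),\qquad m_j=1+\sum_{k\text{ child of }j}d_k .$$
Each of the two sums, counting the initial $1$, has $d_j$ terms. So $y_jm_j\geq d_j^3$ by the Cauchy--Schwarz inequality. Write edges as $ij$, with $i$ the parent of $j$. For every set $E'$ of edges, H\"older's inequality yields
\begin{equation} \label{eq:holder}
\sum_{ij\in E'}d_i^{3/5}\leq\Big(\sum_{ij\in E'}\frac{d_i}{d_j}\Big)^{3/5}\Big(\sum_{ij\in E'}y_j\Big)^{1/5}\Big(\sum_{ij\in E'}m_j\Big)^{1/5}.
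\end{equation}

We first show that few nodes account for almost all of $A$. For $E'=E$, the three sums on the right of (\ref{eq:holder}) are at most $C+2n$, $C+4n$ and $3n$. With (\ref{eq:Alarge}) and (\ref{eq:Clarge}) this gives
$$\sum_id_i^{8/5}=O(C^{4/5}n^{1/5})=O(A^{4/5}).$$
Let $H$ be the set of nodes of degree at least $\sqrt A/\log n$, which we call hubs. Then
$$\sum_{i\notin H}d_i^2\leq\Big(\frac{\sqrt A}{\log n}\Big)^{2/5}\sum_id_i^{8/5}=o(A).$$
As $A\leq\sum_id_i^2\leq A+4n$, we conclude that $\sum_{i\in H}d_i^2\sim A$ and $|H|=O(\log^2n)$.

For a hub $i$, let $J_i$ be the set of its children that are not hubs and have degree at least $\log n$. A child $j$ of smaller degree has $d_i/d_j>d_i/\log n$. By (\ref{eq:Alarge}), the number of these children is at most
$$\frac{(C+2n)\log n}{d_i}=d_i\cdot O\Big(\frac{C\log^3n}A\Big)=o(d_i).$$
Also $|H|=o(d_i)$, because $A\geq n$ for large $n$. Thus $|J_i|\sim d_i$, uniformly in $i\in H$.

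Let $X$ be the total cost of the edges $ij$ with $i\in H$ and $j\in J_i$, and let $Y=C-X$. Put $X_i=\sum_{j\in J_i}d_i/d_j$ and $Y_i=\sum_{j\in J_i}y_j$. No edge from a member of $J_i$ to one of its children is counted in $X$, so
$$\sum_{i\in H}X_i\leq X+2n,\qquad\sum_{i\in H}Y_i\leq Y+4n .$$
Moreover $\sum_{j\in J_i}m_j\leq n$, since this sum counts distinct children, grandchildren and great-grandchildren of $i$. Applying (\ref{eq:holder}) to the edges from $i$ to $J_i$, we obtain $(1-o(1))d_i^8\leq X_i^3Y_in$. We take fourth roots, sum over $H$ and use H\"older's inequality again:
\begin{equation} \label{eq:Abound}
(1-o(1))A\leq n^{1/4}(X+2n)^{3/4}(Y+4n)^{1/4}.
\end{equation}

It remains to bound $B$ by item 2 of Proposition \ref{basic}. On the edges counted in $X$, the factor $1/d_i+1/d_j$ is at most $2/\log n$. On any other edge between internal nodes it is at most $1$. An edge between a leaf and a node of degree $d$ has cost $w\leq d$, and contributes $w(1+1/d)\leq w+1$. Hence $B\leq2X/\log n+Y+n=Y+o(C)$.

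With $x=X/C$, this bound, (\ref{eq:Clarge}) and (\ref{eq:Abound}) give
$$r^{-2}=\frac{AB}{C^2}\leq n^{1/4}\big(x^{3/4}(1-x)^{5/4}+o(1)\big).$$
The maximum of $x^{3/4}(1-x)^{5/4}$ on $[0,1]$ is attained at $x=3/8$ and equals $\kappa^{-2}$.
\end{proof}

\subsection{A second perspective: ranks} \label{ranks}

The Spearman coefficient is the Pearson coefficient of the ranks, where tied values receive their average rank. After centering and doubling, the ranks by degree and by power are
$$F_i=\sum_j\sgn(d_i-d_j),\qquad R_i=\sum_j\sgn(\phi_i-\phi_j).$$
Both vectors have sum zero, and the coefficient is
$$\rho(G)=\frac S{\|F\|\,\|R\|},\qquad S=\sum_iF_iR_i .$$
We recall the standard formula for ties. If $N$ values fall into classes of equal values of sizes $N_1,N_2,\ldots$, in any order, then the squared norm of their rank vector is
\begin{equation} \label{eq:ties}
\tfrac13\Big(N^3-\sum_tN_t^3\Big)\leq\min\{N^3/3,\;N^2(N-N_1)\}.
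\end{equation}

\begin{theorem} \label{theo:reverse}
Every network satisfies $\rho(G)>-1+1/n$. For every fixed $t\geq2$ and all large $n$, there is a network with $n$ nodes and $\rho(G)=-1+O_t(1/n)$. In this network, all but $t(t+1)/2$ nodes have degrees in $\{1,\ldots,t\}$, each of these degrees occurs $\Omega_t(n)$ times, and on these nodes power is a strictly decreasing function of degree.
\end{theorem}
\begin{proof}
By connectivity, some node $a$ of degree $\Delta$ has a neighbor of smaller degree, and then $\phi_a>0$. In the same way, some node $b$ of degree $\delta$ has $\phi_b<0$. So $R_a>R_b$. All entries of $F$ lie between $F_b$ and $F_a$, which gives $\|F\|\leq\sqrt n\,(F_a-F_b)/2$. Therefore the vector $g=F/\|F\|+R/\|R\|$ has $g_a-g_b>2/\sqrt n$, and $2+2\rho=\|g\|^2>2/n$.

For the construction, take $h=t(t+1)/2$ hubs and arrange them in a cycle. Split them into groups of sizes $1,\ldots,t$. For each $j$, add $q_j$ nodes adjacent to exactly the hubs of the group of size $j$. Choose $q_j=j^2q+O_t(1)$, with $q=\Theta_t(n)$, so that there are $n$ nodes in all.

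A node of degree $j\leq t$ has power $-1+j/(q_j+2)$, which decreases strictly with $j$ when $n$ is large. Hence $|F_i+R_i|\leq2h$ if $i$ is not a hub, while $|F_i+R_i|\leq2n$ for a hub. So $\|F+R\|^2=O_t(n^2)$, whereas $\|F\|^2=\Omega_t(n^3)$ by (\ref{eq:ties}). Since $\|g\|\leq2\|F+R\|/\|F\|$, we get $2+2\rho=O_t(1/n)$.
\end{proof}

Such a reversal cannot happen in a tree.

\begin{theorem} \label{theo:treeranks}
There is an absolute constant $c>0$ such that every tree with $n$ nodes, $u$ of which are internal, satisfies
$$\rho(G)\geq c\sqrt{u/n}.$$
The minimum of $\rho(G)$ over trees with $n$ nodes has order $n^{-1/2}$.
\end{theorem}
\begin{proof}
For $n=3$ we have $\rho=1$, so let $n\geq4$. Let $z$ be the number of nodes of degree $2$ and $b$ the number of branch nodes. Then $u=z+b$. Put $e=\ell-b$, so that $\sum_{d_i\geq3}(d_i-3)=e-2$ by (\ref{eq:leaves}).

Let $t$ be the number of nodes of degree $2$ adjacent to a leaf, which is also the number of leaves adjacent to a node of degree $2$. These $t$ internal nodes have positive power, and no other node of degree $2$ does. We will prove that
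\begin{equation} \label{eq:target}
S=\Omega\big(\ell\,u\,(\ell+z)\big).
\end{equation}

\medskip\noindent\textit{Comparing leaves with internal nodes.}
A leaf \textit{beats} an internal node if its power is at least as large. Let $x$ and $y$ be the average numbers of nodes of degree $2$ and of branch nodes, respectively, beaten by a leaf. Leaves have negative power, so $x\leq z-t$.

Suppose that a leaf whose neighbor has degree $K$ beats $i$. Then $\sum_{j\sim i}1/d_j\leq1/K$. Since $i$ has a parent, the same sum over the children of $i$ is less than $1/K$. We draw two consequences.

First, every child of $i$ has degree greater than $K$. Different nodes have different children, so $x+2y$ is at most the average, over the leaves, of the number of nodes of degree greater than $K$. In particular $x+2y\leq b$. A branch node $j$ has at most $d_j-1$ leaf neighbors, except in a star, where no node has larger degree. Also $d_j-1\leq(d_i+d_j-3)/2$ whenever $d_i>d_j$. Hence
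$$\ell(x+2y)\leq tb+\sum_{d_i>d_j\geq3}(d_j-1)\leq tb+\frac b2\sum_{d_i\geq3}\Big(d_i-\frac32\Big)\leq tb+\frac b2\Big(\ell+\frac b2\Big).$$

Second, if $i$ has $s\geq2$ children, their degrees add up to more than $Ks^2$. So the sum of $d_j-3$ over these children is at least $Ks^2-3s+1\geq4K-5$. The leaf therefore beats at most $e/3$ branch nodes if $K=2$, and at most $e/7$ if $K\geq3$.

From here until (\ref{eq:target}) is proved, we divide all counts and ranks by $\ell$, and $S$ by $\ell^3$. Thus $\ell=1$, $e=1-b$ and $t\leq1$. With $M=u-2x-2y=(z-x)+(b-x-2y)$, the estimates above give
\begin{equation} \label{eq:M}
M\geq\frac b2-\frac{b^2}4+te,\qquad M\geq z-b+2y,
\end{equation}
\begin{equation} \label{eq:y}
y\leq\frac b2,\qquad y\leq\frac e7+\frac{4te}{21}\leq\frac e3 .
\end{equation}

\medskip\noindent\textit{A lower bound on $S$.}
For a branch node $i$, let $\gamma_i$ and $\gamma_i'$ be its centered, doubled ranks by degree and by power among the branch nodes only. Sums over nodes below are also divided by the number of leaves.

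The value of $F_i$ is $-u$ at a leaf, $1-b$ at a node of degree $2$, and $1+z+\gamma_i$ at a branch node. We may subtract $1-b$ from all of them, because $R$ has sum zero. Comparisons between two leaves cancel, so the sum of $R_i$ over the leaves is at most $-M$. Consequently
\begin{equation} \label{eq:S0}
S\geq(1+z)M+\sum_{d_i\geq3}(u+\gamma_i)R_i .
\end{equation}
Here $0\leq u+\gamma_i\leq u+b$, and both $\gamma$ and $\gamma'$ have sum zero. Put $\Gamma=\sum\gamma_i^2$. Formula (\ref{eq:ties}), with the class of degree $3$, gives $\Gamma\leq\min\{b^3/3,\,eb^2\}$. Summing over unordered pairs of branch nodes, we have
$$\sum\gamma_i\gamma_i'=\sum_{\{i,j\}}(\gamma_i-\gamma_j)\sgn(\phi_i-\phi_j)\geq-\sum_{\{i,j\}}|\gamma_i-\gamma_j|=-\Gamma .$$
If a fraction $\lambda_i$ of the leaves beats the branch node $i$, then $R_i\geq1-2\lambda_i-z+\gamma_i'$. The $\lambda_i$ add up to $y$, so (\ref{eq:S0}) gives
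\begin{equation} \label{eq:S1}
S\geq(1+z)M+(1-z)bu-2y(u+b)-\Gamma .
\end{equation}
We now show that $S=\Omega(u(1+z))$ in four cases, which together cover all trees.

\medskip\noindent\textit{Case 1: $e\leq1/40$.}
A beaten node has a neighbor of degree at least $4$, and so does a branch node of negative power. The number of nodes with such a neighbor is at most $\sum_{d_i\geq4}d_i\leq4e$. Hence $M\geq u-8e$. A branch node of non-negative power is above all leaves and below at most $t\leq1$ nodes of degree $2$, so it has $R_i\geq\gamma_i'$. The other branch nodes have $R_i\geq\gamma_i'-(1+z)$. Since $u\geq39/40$, inequality (\ref{eq:S0}) gives
$$S\geq(1+z)(u-8e-8eu)-e\geq u(1+z)/2 .$$

\noindent\textit{Case 2: $e>1/40$, and either $z\geq3b/2$ or $z\geq b\geq1/4$.}
Insert $M\geq z-b+2y$ and $\Gamma\leq eb^2$ in (\ref{eq:S1}). This yields
$$S\geq e\big(z^2+(1+b)(z-b)\big)-2y(2b-1).$$
As $y\leq e/3$ and $2b-1\leq b^2\leq z^2$, we obtain $S\geq e(z^2/3+z-b)$. Under either hypothesis on $z$, this is $\Omega(u(1+z))$.

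\medskip\noindent\textit{Case 3: $b\leq1/4$ and $z\leq3b/2$.}
Now $M\geq7b/16$, $z\leq3/8$ and $u\leq5/8$. With $y\leq b/2$ and $\Gamma\leq b^3/3$, inequality (\ref{eq:S1}) gives
$$S\geq b\Big(\frac7{16}-z\Big(u-\frac7{16}\Big)-b-\frac{b^2}3\Big)\geq b\Big(\frac7{16}-\frac9{128}-\frac14-\frac1{48}\Big)\geq\frac b{11}.$$
In this case $u(1+z)=O(b)$.

\medskip\noindent\textit{Case 4: $b\geq1/4$ and $z\leq b$.}
Use the first bound in (\ref{eq:M}), the bound $y\leq e/7+4te/21$, and $\Gamma\leq eb^2$. The terms containing $t$ have a non-negative sum, because $\frac8{21}(z+2b)\leq1+z$. What remains of (\ref{eq:S1}) is
$$S\geq(1+z)\Big(\frac b2-\frac{b^2}4\Big)+(1-z)b(z+b)-\frac27e(z+2b)-eb^2 .$$
The right side is concave in $z$. Its values at $z=0$ and $z=b$ are
$$b\Big(b^2+\frac{9b}{28}-\frac1{14}\Big)\qquad\text{and}\qquad b\Big(\frac12+(1-b)\Big(\frac{5b}4-\frac67\Big)\Big).$$
The first bracket is increasing in $b$ and the second is concave. Evaluating them at $b=1/4$ and $b=1$ shows that both are at least $1/14$ on $[1/4,1]$. So $S\geq b/14$, and again $u(1+z)=O(b)$. This proves (\ref{eq:target}).

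\medskip\noindent\textit{The norms.}
We return to the original units. Formula (\ref{eq:ties}), applied to the class of leaves and to the class of degree $2$, gives $\|F\|^2\leq n^2\min\{u,2\ell\}\leq3nu\ell$. A node of non-zero power is a leaf, a branch node, or a neighbor of one of these. By (\ref{eq:leaves}) there are at most $6\ell$ such nodes, so $\|R\|^2\leq6n^2\ell$. Since $\ell+z\geq n/2$, estimate (\ref{eq:target}) yields $\rho=\Omega(\sqrt{u/n})$.

Finally, take two adjacent nodes, one carrying $\lfloor n/3\rfloor$ leaves and the other carrying all remaining nodes as leaves. The two groups of leaves have different powers. Hence $\|F\|=\Theta(n)$, $\|R\|=\Theta(n^{3/2})$ and $S=O(n^2)$, so that $\rho=O(n^{-1/2})$.
\end{proof}

\section{Comparison with real networks} \label{real}

We report no new experiments. The following table evaluates the bound of Theorem \ref{theo:general} on the statistics published in \cite[Table 1]{BFR}.

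\begin{center}
\begin{tabular}{lrrrrr}
\textbf{network} & $n$ & $\Delta$ & $\vv_G$ & \textbf{bound} & \textbf{observed $r$} \\ \hline
madrid & 64 & 29 & 1 & 0.006 & 0.84 \\
netsci & 379 & 34 & 14 & 0.008 & 0.89 \\
powergrid & 4941 & 19 & 575 & 0.025 & 0.84 \\
internet & 22963 & 2390 & 16362 & 0.0005 & 0.97 \\ \hline
\end{tabular}
\end{center}

The observed values are far above the bound. Theorem \ref{theo:general} shows that, for large sparse networks in its range of parameters, the bound cannot be raised by more than a constant factor. An explanation of the observed correlations must therefore use more than size, maximum degree and vulnerability. Theorems \ref{theo:golden} and \ref{theo:size} show that the absence of cycles is not enough either.

\section{Related literature} \label{related}

The closest work is \cite{BFR}, which supplies the measures and the empirical observation. Bozzo and Franceschet \cite{BF} later compared the Shapley power with other notions of power, again on examples and data. Neither paper states extremal bounds for the correlation with degree, and we know of none elsewhere. The quantity $1+\phi_i$ is the undirected case of the $\beta$-measure of van den Brink and Gilles \cite{BG}. Similar reciprocal-degree formulas arise for the Shapley centralities of Michalak et al.\ \cite{MASRJ}.

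The covariance $C$ has appeared under other names. It is the sum, over all nodes, of the mean degree of the neighbors minus the degree of the node. Its positivity is thus the local form of Feld's friendship paradox \cite{Feld,CKN}, and item 1 of Proposition \ref{basic} is the standard proof. In chemical graph theory, $C+2|E|$ is the symmetric division deg index of Vuki\v{c}evi\'c and Ga\v{s}perov \cite{VG}. Proposition \ref{descent} and the trees $T_D$ show that the least value of $C$ on trees of maximum degree $\Delta$ has order $\Delta^\tau$.

Litvak and van der Hofstad \cite{LH} showed that the Pearson coefficient can be misleading in heavy-tailed networks, and recommended rank correlations instead. They consider the degrees at the two ends of an edge, while we compare two scores of the same node. Schoch, Valente and Brandes \cite{SVB} showed that correlations among centrality indices depend heavily on the structure of the network. Our results give the extremes of this dependence for one pair of indices.

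\section{Conclusion} \label{conclusion}

We have determined the order of the weakest possible association between degree and the power of \cite{BFR}, for both correlation coefficients, on general networks and on trees. For the Pearson coefficient on trees of given size we have also found the leading constant. Among the experimental findings of \cite{BFR}, the positive sign of the Pearson coefficient holds in every connected, non-regular network, while its large value can fail even on trees. The positive sign of the Spearman coefficient holds on trees and fails in general.

The constants in Theorems \ref{theo:general}, \ref{theo:golden} and \ref{theo:treeranks} have not been optimized. It would also be interesting to know how many independent cycles a network needs for its Spearman coefficient to be negative.

\end{document}
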